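# A cube-root efficiency law for gradient screening with the support vector hazards machine under a Gaussian Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study determines how much information is lost when variables are screened by the gradients of the support vector hazards machine (SVHM), as proposed by Jeong, Kang and Yang (2024). We treat the SVHM with risk-set weights and a Gaussian kernel whose scale is proportional to the dimension. The data follow a Cox model with a fixed number of equal weak effects, independent standard normal predictors that polynomially outnumber the $n$ subjects, and completely independent censoring. In this setting the method has a sharp threshold, equal to the information-theoretic threshold divided by an efficiency that depends only on the rescaled cost $\kappa$ and the order of events and censorings. For event probability $\pi$ and $\kappa=o(n^3)$, the worst efficiency over censoring laws is $\max\{\pi,(1+\kappa)^{-1}\}^{1/3}$, up to absolute constants. Nothing is lost when $\kappa\to0$. Without censoring, and for $1\ll\kappa\ll n^3$, the method uses rank scores given by the Airy function and has efficiency about 0.94.

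**Keywords** Airy function · Efficiency · Log-rank statistic · Network flow · Reproducing kernel · Variable selection

## 1 Introduction

Variable screening for censored outcomes is usually based on marginal statistics. Fan et al. (2010) ranked predictors by marginal Cox models, and Gorst-Rasmussen and Scheike (2013) proved that ranking by the log-rank score retains all important predictors in a class of single-index hazard models.

Jeong et al. (2024) proposed a different route. They fit the support vector hazards machine (SVHM) of Wang et al. (2016) to all predictors at once, and rank the predictors by the empirical norms of the partial derivatives of the fitted risk score. They state selection consistency when the squared gradient norms of the population score exceed a multiple of $(\log p)n^{-\eta}$, with an exponent $\eta<1/4$. The related theory for other losses (He et al., 2019, 2021; Park & Park, 2021) also gives sufficient conditions. These results do not tell us whether another procedure could succeed with a much weaker signal, or how the answer depends on the cost parameter and the censoring.

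This study answers both questions in a sparse Cox model with weak effects, independent normal predictors and independent censoring. We show that Gaussian-kernel gradient screening then behaves as a linear rank test. Its scores solve a quadratic program on the nested risk sets, and its efficiency is their squared correlation with the log-rank scores. In the spirit of Hodges and Lehmann (1956), we then ask how small this efficiency can be.

There are three contributions. First, we find the threshold of the method with its exact constant, for costs in any polynomial range, including costs chosen by cross-validation. Second, we prove a cube-root lower bound on the efficiency for every cost and censoring pattern. We construct censoring laws that attain it up to a constant when the cost is $o(n^3)$. Third, we find the limiting scores for uncensored data when the cost diverges and is $o(n^3)$. We know of no earlier threshold or efficiency result for screening with a survival support vector machine.

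Several ingredients are known. The near-identity form of high-dimensional kernel matrices goes back to Hall et al. (2005) and El Karoui (2010). Carmichael and Marron (2017) related binary support vector machines with very small or very large costs to simple linear rules. The efficiency of log-rank scores is classical (Peto & Peto, 1972), as is the value $3/4$ for Wilcoxon scores. Our Proposition 1 is a routine analogue of the $2\log p$ threshold for linear models (see Genovese et al., 2012) and serves only as the benchmark.

Section 2 describes the method and states the general bounds. Section 3 gives two examples, and Sect. 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Support vector hazards machine

Let $X\in\mathbb R^p$ be the predictors, $T^*$ the survival time and $C$ the censoring time. We observe $n$ independent copies of $(X,T,\Delta)$, where $T=\min(T^*,C)$ and $\Delta=I(T^*\le C)$. Label the subjects so that $T_1\le\dots\le T_n$. Under our conditions only censored times can be tied, and these keep their original order. Put

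$$Y_i=n-i+1,\qquad q=\sum_i\Delta_i,\qquad \mathcal E=\{(i,k):i<k,\ \Delta_i=1\}.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $\mathcal K$. With the risk-set weights of Wang et al. (2016), problem (1) of Jeong et al. (2024) is to minimize

$$\frac12\|f\|_{\mathcal H}^2+\frac1\lambda\sum_{(i,k)\in\mathcal E}\frac{[1-\mu_i-f(X_i)]_++[1+\mu_i+f(X_k)]_+}{Y_i}\tag{1}$$

over $f\in\mathcal H$ and the intercepts $\mu_i$. Since $[x]_++[y]_+\ge[x+y]_+$, with equality at $x=0$, the choice $\mu_i=1-f(X_i)$ is optimal. Hence the fitted score $\widehat f$ minimizes $\frac12\|f\|_{\mathcal H}^2+2\lambda^{-1}L(f(X_1)/2,\dots,f(X_n)/2)$, where

$$L(v)=\sum_{\mathcal E}Y_i^{-1}[1-v_i+v_k]_+,\qquad v\in\mathbb R^n.$$

### 2.2 Gradient-based variable selection

The selected set $\widehat{\mathcal M}$ consists of the $\gamma_n$ indices with the largest values of

$$\|\partial_j\widehat f\|_n^2=\frac1n\sum_{l=1}^n\{\partial_j\widehat f(X_l)\}^2.$$

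We use $\mathcal K(x,x')=\exp\{-\|x-x'\|^2/(\sigma_0p)\}$ with a fixed $\sigma_0>0$. With $\sigma_0=1$, this is our reading of the factor $1/p$ that Jeong et al. (2024) introduce to offset the growth of distances. Define $\rho=\exp(-2/\sigma_0)$ and the rescaled cost

$$\kappa=(1-\rho)/(2\lambda).$$

We will compare the two score vectors

$$a=a(\kappa)=\arg\min_{v\in\mathbb R^n}\Big\{\tfrac12\|v\|^2+\kappa L(v)\Big\},\qquad \ell_i=\Delta_i-\sum_{k\le i}\frac{\Delta_k}{Y_k}.\tag{2}$$

The $\ell_i$ are the log-rank scores. When $\mathcal E\neq\emptyset$, both vectors are nonzero, and we set

$$\operatorname{eff}(\kappa)=\frac{(\ell^Ta)^2}{\|\ell\|^2\|a\|^2}.$$

This quantity depends only on $\kappa$ and $(\Delta_1,\dots,\Delta_n)$.

### 2.3 Properties of gradient-based selection

We use the following conditions.

(A1) $X\sim N(0,I_p)$ and $P(T^*>t\mid X)=\exp\{-\Lambda_0(t)e^{\eta}\}$, where $\eta=b_n\sum_{j\in\mathcal M}x_j$ and $b_n>0$. The size $s=|\mathcal M|\ge1$ is fixed, and $\Lambda_0$ is a fixed increasing bijection of $[0,\infty)$.

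(A2) $C\in(0,\infty]$ is independent of $(X,T^*)$ and has a fixed law. We call $\pi=1-\mathrm E\exp\{-\Lambda_0(C)\}$ the event probability.

(A3) $p\ge n^{1+\delta}$ for some $\delta>0$, $\log p=o(n)$, $s\le\gamma_n\le n$, and
$$\frac{n\pi b_n^2}{2\log(p/\gamma_n)}\longrightarrow\tau\in(0,\infty).$$

(A4) $\lambda\in[n^{-\alpha},n^{\alpha}]$ for a fixed $\alpha>0$. It is a measurable function of the outcomes, the distances $\|X_i-X_k\|$ and independent auxiliary randomness.

In (A1), $b_n^2$ is the squared gradient norm of the log hazard ratio for an important predictor. Condition (A3) forces $b_n\to0$, so $q/n\to\pi$ in probability. It covers exact recovery ($\gamma_n=s$) and the customary sizes $[n/\log n]$ and $n-1$. Condition (A4) covers cross-validation over any grid in the stated range.

**Proposition 1** *Suppose that (A1)–(A3) hold with $\tau<1$, and that $\mathcal M$ is uniformly distributed over the sets of size $s$. For any procedure that returns at most $\gamma_n$ indices, the probability of returning at least one element of $\mathcal M$ tends to zero.*

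**Proposition 2** *Suppose that (A1)–(A4) hold, and let $\epsilon>0$. With probability tending to one, both of the following implications hold:*

$$\tau\operatorname{eff}(\kappa)\ge1+\epsilon\ \Longrightarrow\ \mathcal M\subset\widehat{\mathcal M},\qquad\quad \tau\operatorname{eff}(\kappa)\le1-\epsilon\ \Longrightarrow\ \mathcal M\cap\widehat{\mathcal M}=\emptyset.$$

Thus the SVHM needs a value of $nb_n^2$ that is $1/\operatorname{eff}(\kappa)$ times the benchmark. The next result bounds this factor. It is deterministic and uses none of (A1)–(A4).

**Proposition 3** *There is an absolute constant $c_1>0$ such that the following hold for every $n$, every censoring pattern with $\mathcal E\ne\emptyset$ and every $\kappa>0$.*

*(a) $\operatorname{eff}(\kappa)\ge1-\exp(1-1/\kappa)$.*

*(b) $\operatorname{eff}(\kappa)\ge c_1\max\{q/n,\ (1+\kappa)^{-1}\}^{1/3}$.*

*(c) If $\kappa\ge n^3$, then $\operatorname{eff}(\kappa)\ge(1-q^{-2})/8$.*

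Under (A1)–(A4), part (a) shows that the SVHM with $\lambda\to\infty$ succeeds for every $\tau>1$, which is optimal by Proposition 1. Part (b) shows that every tuning rule in (A4) succeeds once $\tau>c_1^{-1}\pi^{-1/3}$. Hence no procedure improves on the threshold of the SVHM by more than a factor of order $\pi^{-1/3}$.

### 2.4 Tuning parameter

Jeong et al. (2024) use $\lambda$ on two scales. Their theory divides the loss by $n$ and lets $\lambda$ decrease more slowly than $n^{-1/4}$. On the scale of (1), this gives $\kappa\to0$, so the tuning is fully efficient in our setting.

For high-dimensional data they recommend a small $\lambda$ in place of a grid search, and mention the costs $\lambda^{-1}=100$ and $1000$. Read on the scale of (1) with $\sigma_0=1$, these give $\kappa\approx43$ and $432$. The next section examines large costs.

## 3 Examples

### 3.1 A cohort with a small extension study

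Suppose that follow-up ends at a fixed time, except in a random subcohort that is followed until failure. Such designs attain the bound in Proposition 3(b).

**Proposition 4** *There is an absolute constant $c_2$ with the following property. Let $\pi\in(0,1]$, and let $\kappa_n=o(n^3)$ be positive deterministic costs with a limit $\kappa_\infty\in[0,\infty]$. Put*

$$\varepsilon=\max\{\pi,\ (1+\kappa_\infty)^{-1}\}^{1/3}.$$

*There is a censoring law with at most two support points and event probability $\pi$ such that, under (A1)–(A3), $P\{\operatorname{eff}(\kappa_n)\le c_2\varepsilon\}\to1$.*

For example, let $\lambda\to0$ deterministically with $n^3\lambda\to\infty$, and let $1<\tau<c_2^{-1}\pi^{-1/3}$. Under this censoring law the method selects no important predictor, with probability tending to one. On the same data, the choice $\lambda=n$ selects all of them.

The cause is the weight $1/Y_i$. The late events are a fraction $\varepsilon$ of all events, but their small risk sets give them scores of size at least a multiple of $\kappa^{1/3}$, which inflate the variance of the statistic. By Proposition 3(c), the unbounded loss disappears again for $\kappa\ge n^3$. The worst-case efficiency is therefore not monotone in the cost when $\pi$ is small.

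### 3.2 Uncensored data

Let $\mathrm{Ai}$ be the Airy function, $z_0\approx-1.0188$ the largest zero of $\mathrm{Ai}'$, and $\psi=\mathrm{Ai}/\mathrm{Ai}(z_0)$. On $[z_0,\infty)$, $\psi$ decreases from 1 to 0 and satisfies $\psi''(z)=z\psi(z)$. Define an increasing function $\phi$ on $(0,1]$ by

$$\phi\big(\psi(z)^2\big)=-2^{1/3}z,\qquad z\ge z_0.$$

**Proposition 5** *Suppose that no observation is censored. If $\kappa_n\to\infty$ and $\kappa_n=o(n^3)$, then $n^{-1}\sum_i\{\kappa_n^{-1/3}a_i-\phi(Y_i/n)\}^2\to0$ and*

$$\operatorname{eff}(\kappa_n)\longrightarrow\frac{12}{z_0^2}\left(\int_{z_0}^\infty\frac{|\psi'(z)|^3}{\psi(z)}\,dz\right)^2.$$

*If $\kappa_n\ge n^3$, then $a_i=(n+1)/2-i$ and $\operatorname{eff}(\kappa_n)\to3/4$.*

Numerical quadrature gives about 0.94 for the first limit. It is the same throughout $1\ll\kappa\ll n^3$, which is consistent with the insensitivity to large costs reported by Jeong et al. (2024).

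## 4 Discussion

Table 1 collects the results. A large cost loses little without censoring, but can lose an arbitrarily large factor when events are rare. A vanishing cost removes the loss in both cases.

**Table 1** Limiting efficiency of gradient screening under (A1)–(A4)

| Rescaled cost | No censoring | Worst censoring with event probability $\pi$ |
|---|---|---|
| $\kappa\to0$ | 1 | 1 |
| $1\ll\kappa\ll n^3$ | about 0.94 | of order $\pi^{1/3}$ |
| $\kappa\ge n^3$ | 3/4 | at least 1/8 |

Our signal is measured on the log hazard and our predictors are unbounded. Our thresholds therefore concern the procedure of Jeong et al. (2024) in a specific model, and do not replace their statements under their own conditions. We have not treated correlated predictors, strong or nonlinear effects, covariate-dependent censoring, or their inverse probability weights. The constants $c_1$ and $c_2$ are far from optimized, so they do not quantify the loss at moderate censoring rates.

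## Appendix: Proofs

### A.1 The scores as a network flow

Fix a pattern with $\mathcal E\neq\emptyset$, and let $\mathbf e_i$ be the coordinate vectors. Then $\ell=\sum_{\mathcal E}Y_i^{-1}(\mathbf e_i-\mathbf e_k)$. The inner sums over $k$ are orthogonal for different events $i$ and have squared norms $1-1/Y_i$. Therefore

$$W:=\|\ell\|^2=\sum_{\mathcal E}Y_i^{-1}\in[q/4,q],\qquad L(v)=W-\ell^Tv+\sum_{\mathcal E}Y_i^{-1}[v_i-v_k-1]_+.\tag{3}$$

On $\mathcal E$ we have $\ell_i-\ell_k\le1+\sum_{i<m\le k}Y_m^{-1}$. The last sum is the mean of the $(k-i)$th smallest of $Y_i-1$ standard exponential variables. A standard exponential $\xi$ satisfies $\mathrm E[1+\xi-y]_+\le e^{1-y}$ for every real $y$. Jensen's inequality thus gives

$$\sum_{\mathcal E}Y_i^{-1}[\ell_i-\ell_k-y]_+\le We^{1-y}.\tag{4}$$

Write $z_{ik}=a_i-a_k$. The necessary and sufficient optimality condition for (2) is

$$a=\sum_{\mathcal E}\frac{\kappa\theta_{ik}}{Y_i}(\mathbf e_i-\mathbf e_k),\tag{5}$$

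where $\theta_{ik}\in[0,1]$ equals 1 if $z_{ik}<1$ and equals 0 if $z_{ik}>1$. In particular $a\neq0$, since otherwise (5) would give $a=\kappa\ell\ne0$.

Regard $\kappa\theta_{ik}/Y_i$ as a flow along the edge from $i$ to $k$, so that $a_i$ is the net outflow at $i$. It follows that $\sum_ia_i=0$, that censored subjects have $a_i\le0$, and that $\sum_{k\ge i}a_k\le0$ for every $i$. Put

$$D=\ell^Ta,\qquad V=\sum_i[a_i]_+=\tfrac12\|a\|_1.$$

Since $(1-\theta_{ik})z_{ik}\ge0$, we have $D-\|a\|^2/\kappa=\sum_{\mathcal E}Y_i^{-1}(1-\theta_{ik})z_{ik}\ge0$. In particular $D>0$. For an event $i$, the sign of the tail sum gives $a_i\le Y_i^{-1}\sum_{k>i}z_{ik}$. Also $[z_{ik}]_+\le1+(1-\theta_{ik})z_{ik}$. Hence

$$V\le\sum_{\mathcal E}Y_i^{-1}[z_{ik}]_+\le W+D.\tag{6}$$

A flow on an acyclic graph is a sum of weighted directed paths, each from a vertex with positive net outflow to one with negative net outflow (Ahuja et al., 1993, Sect. 3.5). Fix such a decomposition. The paths starting at $i$ have total weight $[a_i]_+$, and those ending at $i$ have total weight $[-a_i]_+$. By (5), the score falls by at most 1 along each edge of a path.

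For a set $S$ of $d\ge1$ subjects and $i\in S$, let $h_i=\#\{k\in S:k\ge i\}$. The first lemma is a weighted analogue of the bound of Even and Tarjan (1975) for flow on long paths.

**Lemma 1** *Let $\nu,m>0$, and suppose that $Y_i\ge\nu h_i$ on $S$. The paths having at least $m$ edges with both ends in $S$ have total weight at most $16\kappa d/(\nu m^2)$. One may always take $\nu=1$.*

*Proof* Give an edge $(i,k)$ inside $S$ the length
$$\sqrt{h_i/d}-\sqrt{h_k/d}\ \ge\ \frac{h_i-h_k}{2\sqrt{dh_i}}.$$
Call it short if its length is at most $2/m$. The lengths on any path sum to at most 1, so each path in question has at least $m/2$ short edges. At most $4\sqrt{dh_i}/m$ short edges leave $i$, and each carries at most $\kappa/(\nu h_i)$. Since $\sum_{h\le d}h^{-1/2}\le2\sqrt d$, the total flow on short edges is at most $8\kappa d/(\nu m)$. Dividing by $m/2$ proves the claim. ∎

**Lemma 2** *Let $S$ be either the set of all events, or the last $d$ subjects when these are all events. If $Y_i\le\bar Y$ on $S$, then $R=d^{-1}\sum_{S}|a_i|$ satisfies*
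$$1+R\ge\tfrac1{16}\min\{(\kappa d/\bar Y)^{1/3},\ d\}.$$

*Proof* On $S$, put $v_i=h_i/d$ in the first case and $v_i=h_i/d-1$ in the second. Put $v_i=0$ elsewhere. Then $|v_i|\le1$, and $v_i\ge v_k$ on every edge.

At least $d/2$ members of $S$ have $|a_i|\le2R$. Their scores lie in $N\le4R+1$ disjoint half-open unit intervals. Two members $i<k$ in the same interval have $\theta_{ik}=1$. In an interval with $r$ members, the differences $h_i-h_k$ over such pairs sum to at least $(r^3-r)/6$. By (5) and convexity of $r^3$,
$$dR\ge v^Ta\ge\frac{\kappa}{6\bar Yd}\Big(\frac{d^3}{8N^2}-d\Big).$$
If $N\le d/4$, this gives $16(1+R)^3\ge RN^2\ge\kappa d/(96\bar Y)$. Otherwise $1+R>d/16$. ∎

### A.2 Proof of Proposition 3

(a) By (3), $a/\kappa$ minimizes
$$G(v)=\tfrac12\|v-\ell\|^2+\sum_{\mathcal E}Y_i^{-1}[v_i-v_k-1/\kappa]_+.$$
Strong convexity gives $G(\ell)\ge G(a/\kappa)+\frac12\|a/\kappa-\ell\|^2\ge\|a/\kappa-\ell\|^2$. By (4), $G(\ell)\le W\exp(1-1/\kappa)$. The squared distance from $\ell$ to the line through $a$ is $W\{1-\operatorname{eff}(\kappa)\}$, which proves (a).

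(b) By (a), we may assume that $\kappa\ge1/2$. Compare $a$ with $\ell/4$ in (2) and use (3) and (4):
$$W-D\le L(a)\le L(\ell/4)+W/16\le W\big(\tfrac34+\tfrac14e^{-3}+\tfrac1{16}\big).$$
Thus $D\ge W/6$, and (6) gives $V\le7D$.

For $t\ge2$, let $S=\{i:|a_i|>t/2\}$, so that $|S|\le4V/t$. A path that starts at a score above $t$, or ends at a score below $-t$, has at least $\lfloor t/2\rfloor\ge t/4$ edges inside $S$. Applying Lemma 1 to these two families gives
$$\sum_{|a_i|>t}|a_i|\le2048\,\kappa V/t^3.$$
The left side is also at most $2V$ for every $t>0$, and its integral over $t>0$ is $\|a\|^2$. Splitting the integral at $8\kappa^{1/3}$ yields $\|a\|^2\le32\kappa^{1/3}V$. Moreover, a path has at most $q$ edges, so $\max_i|a_i|\le q$ and $\|a\|^2\le2qV$. Consequently
$$\operatorname{eff}(\kappa)=\frac{D^2}{W\|a\|^2}\ge\frac{D/W}{224\min\{\kappa^{1/3},q\}}.\tag{7}$$

The bound $D/W\ge1/6$ now gives the term $(1+\kappa)^{-1/3}$. For the other term, apply Lemma 2 to all events with $\bar Y=n$. Since $q(1+R)\le4W+2V\le38D$,
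$$\frac DW\ge\frac Dq\ge\frac{(q/n)^{1/3}\min\{\kappa^{1/3},q\}}{608}.$$
Substituting in (7) proves (b).

(c) Let $r_i=1+\sum_{k<i}\Delta_k$. Put $v_i=c-r_i$ for events and $v_i=\min(c-r_i,0)$ for censored subjects, with $c$ chosen so that $\sum_iv_i=0$. Then $(q+1)/2\le c\le q+1$, and $v_i-v_k\ge1$ on $\mathcal E$.

From the $j$th event, send the amount $-v_k$ to each censored subject $k$ with $r_k=j+1$. If there is a next event $i'$, also send it the amount $\sum_{k<i'}v_k$. The sequence $v$ is first nonnegative and then negative, so all these amounts lie in $[0,q^2]$, and $q^2\le\kappa/n$. They are positive only on edges with $v_i-v_k=1$, and the net outflow is $v$. Hence (5) holds and $a=v$.

All $z_{ik}$ are now positive, so (6) gives $D\ge V$. The range of $a$ is at most $q$, so $\|a\|^2\le qV$. Finally, $V\ge\sum_{j=1}^q[(q+1)/2-j]_+\ge(q^2-1)/8$. Thus $\operatorname{eff}(\kappa)\ge V/q^2\ge(1-q^{-2})/8$. ∎

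### A.3 Proof of Proposition 4

If $\varepsilon>1/33$, take $c_2\ge33$ and a constant censoring time with event probability $\pi$. Otherwise take $C\in\{t_0,\infty\}$, with
$$1-e^{-\Lambda_0(t_0)}=(1-\varepsilon)\pi,\qquad e^{-\Lambda_0(t_0)}P(C=\infty)=\varepsilon\pi.$$
The ordered sample consists of early events, then censored subjects, and then $d$ late events.

Put $A=\kappa_n^{1/3}$ and $B=\varepsilon A$. For large $n$ we have $A\ge32$, $B\ge1/2$ and $B^3\ge\pi\kappa_n$. Since $b_n\to0$ and $A=o(n)$, with probability tending to one
$$q\le2\pi n\le n/2,\qquad \varepsilon q/2\le d\le2\varepsilon q,\qquad d\ge A.$$
We work on this event. Lemma 2 for the late events, with $\bar Y=d$, shows that their mean absolute score is at least $A/32$. Therefore
$$qB\le2dA\le64\sqrt d\,\|a\|.\tag{8}$$

To bound $V$, divide the paths into three groups.

1. The paths ending at a late event have total weight at most $\sqrt d\,\|a\|$.
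2. Every other path starts at an early event. Those starting at a score of at most $B+1$ have total weight at most $3qB$.
3. Each remaining path has more than $B+1$ edges, and all but possibly the last join two early events. Apply Lemma 1 to the early events with $\nu=n/(2q)$ and $m=B$. The total weight is at most $32\kappa_nq^2/(nB^2)\le64qB$.

By (8), $V\le c_3\sqrt d\,\|a\|$ for an absolute constant $c_3$.

The sum of $1/Y_i$ over the early events is at most 1, so $|\ell_i|\le1$ for early and censored subjects. For the $r$th late event, $|\ell_i|$ is at most 1 plus the mean of the $r$th smallest of $d$ standard exponentials. By Jensen's inequality, the late events contribute at most $5d$ to $\|\ell\|^2$. Hence
$$D\le2V+\sqrt{5d}\,\|a\|\le c_4\sqrt d\,\|a\|$$
with $c_4=2c_3+\sqrt5$, and $\operatorname{eff}(\kappa_n)\le c_4^2d/W\le8c_4^2\varepsilon$. ∎

### A.4 Proof of Proposition 5

Put $x_i=Y_i/n$, and identify a vector with the step function that takes its $i$th value on $(x_i-1/n,x_i]$. Since $|\ell_i-1-\log x_i|\le1/Y_i$, we have $\ell\to1+\log x$ in $L_2(0,1)$. The case $\kappa_n\ge n^3$ then follows from the explicit solution in A.2(c).

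In the other case put $A=\kappa_n^{1/3}$ and $N=n/A$, so that $N\to\infty$ and $N=o(n)$. Let $J$ be the objective in (2).

*Step 1: the scores are nonincreasing.* Suppose that $a_i<a_{i+1}$. Then $\theta_{i,i+1}=1$, $\theta_{m,i+1}\ge\theta_{mi}$ for $m<i$, and $\theta_{ik}\ge\theta_{i+1,k}$ for $k>i+1$. So the inflow at $i+1$ exceeds the inflow at $i$. With $y=\sum_k\theta_{i+1,k}\le Y_i-2$, the outflow at $i$ is at least $\kappa_n(1+y)/Y_i\ge\kappa_n y/(Y_i-1)$, which is the outflow at $i+1$. Thus $a_i>a_{i+1}$, a contradiction.

*Step 2: identities.* Define $F(\psi(z)^2)=2^{1/3}\psi'(z)^2$ and $F(0)=0$, and let $g=1/\phi'$. The function $F$ is continuous on $[0,1]$, positive in the interior and zero at both ends. The Airy equation gives $F'=-\phi$, and direct differentiation gives $g^2=2xF$. Integrating by parts,
$$\mathcal I:=\int_0^1\phi^2=\int_0^1F\phi'=\int_0^1\frac{g(x)}{2x}\,dx=2^{2/3}\int_{z_0}^\infty\psi'^2=\frac{2^{2/3}z_0^2}{3}.$$
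The last equality uses $(2\psi\psi'+z\psi'^2-z^2\psi^2)'=3\psi'^2$.

*Step 3: an upper bound on $J(a)$.* Let $w_i=A\phi(x_i)$. Then $\|w\|^2/(nA^2)\to\mathcal I$, and
$$\frac{\kappa_nL(w)}{nA^2}=\frac1n\sum_i\frac1{Nx_i}\sum_{r=1}^{Y_i-1}\big[1-A\{\phi(x_i)-\phi(x_i-r/n)\}\big]_+.$$
Since $g(x)\le c\sqrt x$ for a constant $c$, only $r\le cN\sqrt{x_i}$ contribute. The $i$th term of the outer sum is therefore at most $c/\sqrt{x_i}$. When $x_i\to x\in(0,1)$, it tends to $x^{-1}\int_0^\infty[1-t\phi'(x)]_+dt=g(x)/(2x)$. Dominated convergence gives
$$J(a)\le J(w)=nA^2\{3\mathcal I/2+o(1)\}.\tag{9}$$

*Step 4: a matching lower bound.* Let $v_i=An\int_{x_i-1/n}^{x_i}\phi$. Then $\|v\|^2\le nA^2\mathcal I$, and summation by parts gives
$$a^Tv=An\sum_{j<n}F(x_{j+1})(a_j-a_{j+1}).$$
Fix $\epsilon\in(0,1)$ and a continuous function $g_0$, compactly supported in $(0,1)$, with $0\le g_0\le(1-\epsilon)g$. Put $m_i=\lfloor Ng_0(x_i)\rfloor$, which is less than $Y_i$ for large $n$. Then
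$$\kappa_nL(a)\ge\sum_i\frac{\kappa_n}{Y_i}\sum_{r=1}^{m_i}(1-a_i+a_{i+r})=\kappa_n\sum_i\frac{m_i}{Y_i}-\sum_{j<n}\Phi_j(a_j-a_{j+1}),$$
where $\Phi_j=\kappa_n\sum_{i\le j}Y_i^{-1}[m_i-(j-i)]_+$.

Only indices with $j-i=O(N)$ contribute to $\Phi_j$. Hence $\Phi_j/(An)=g_0(x_j)^2/(2x_j)+o(1)$ uniformly in $j$, and for large $n$, $\Phi_j=0$ unless $x_j$ lies in a fixed compact subset of $(0,1)$. Since $g_0^2/(2x)\le(1-\epsilon)^2F$, we get $\Phi_j\le AnF(x_{j+1})$ for all $j$ when $n$ is large. Step 1 now implies
$$J(a)=\tfrac12\|a-v\|^2-\tfrac12\|v\|^2+a^Tv+\kappa_nL(a)\ge\tfrac12\|a-v\|^2+nA^2\Big\{\int_0^1\frac{g_0(x)}{x}dx-\frac{\mathcal I}2+o(1)\Big\}.$$
The integral can be made arbitrarily close to $2\mathcal I$. Comparison with (9) gives $\|a-v\|^2=o(nA^2)$.

Both $v/A$ and $w/A$ tend to $\phi$ in $L_2(0,1)$, which proves the convergence of the scores. Finally, $\int_0^1(1+\log x)^2dx=1$ and
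$$\int_0^1\phi(x)(1+\log x)\,dx=\int_0^1\frac{F(x)}x\,dx=2^{4/3}\int_{z_0}^\infty\frac{|\psi'|^3}{\psi}.$$
Squaring and dividing by $\mathcal I$ gives the limit. ∎

### A.5 Proof of Proposition 2

A change of time scale lets us take $\Lambda_0(t)=t$. Let $\mathbf X$ be the design matrix, with columns $\mathbf x_j$. Let $U$ and $Z$ be its blocks of important and unimportant columns. Matrix norms are operator norms, $\Pi=I-\mathbf 1\mathbf 1^T/n$, and $t_n=\{2\log(p/\gamma_n)\}^{1/2}$.

*Step 1: the kernel matrix.* For $H=\mathbf X\mathbf X^T/p-I$, standard Gaussian bounds give $\|H\|=O_p(\sqrt{n/p})$ and $\max|H_{ik}|=O_p(\sqrt{(\log n)/p})$ (Vershynin, 2018, Theorems 4.6.1 and 2.8.1). Write the kernel matrix as $K=\rho\mathbf 1\mathbf 1^T+(1-\rho)I+\Gamma$. For all $i,k$,
$$\Gamma_{ik}=\rho\big[\exp\{-(H_{ii}+H_{kk}-2H_{ik})/\sigma_0\}-1\big].$$
Expand to first order. The terms in $H_{ii}$ and $H_{kk}$ vanish under $\Pi(\cdot)\Pi$, and the remainder has norm $O_p(n(\log n)/p)$. Thus
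$$\max|\Gamma_{ik}|=O_p\big(\sqrt{(\log n)/p}\big),\qquad \|Q-I\|=o_p(1),\quad\text{where } Q=I+\frac{\Pi\Gamma\Pi}{1-\rho}.$$
Define $K_0$ and $Q_0$ from $Z$ alone, keeping the denominator $\sigma_0p$. The same bounds hold for them.

We have $K_{ik}=(K_0)_{ik}\exp(-d_{ik})$, where $d_{ik}=\|U_i-U_k\|^2/(\sigma_0p)=O_p((\log n)/p)$ uniformly. So $(K-K_0)_{ik}=-\rho d_{ik}+O_p(\{(\log n)/p\}^{3/2})$ uniformly, and
$$\Big\|Q-Q_0-\frac{2\rho}{(1-\rho)\sigma_0p}\Pi UU^T\Pi\Big\|=o_p(n^{-1/2}).\tag{10}$$

*Step 2: the coefficients.* The function $L$ is invariant under adding a constant to all coordinates, so its subgradients sum to zero. The optimality condition for $\widehat f$ therefore reads
$$\widehat f=\frac2{1-\rho}\sum_i\widehat a_i\mathcal K(X_i,\cdot),\qquad-\widehat a\in\kappa\,\partial L(Q\widehat a).$$
Let $a_0(\kappa)$ be the corresponding vector for $Q_0$. The vector $a(\kappa)$ corresponds to the identity matrix. None of the three is zero when $\mathcal E\ne\emptyset$, because $\partial L(0)=\{-\ell\}$.

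Consider two such systems $(a',\kappa',Q')$ and $(a'',\kappa'',Q'')$ whose matrices have eigenvalues in $[1/2,2]$. Monotonicity of $\partial L$ gives $(a'/\kappa'-a''/\kappa'')^T(Q'a'-Q''a'')\le0$. By the Cauchy–Schwarz inequality,
$$\|a'-a''\|\le\begin{cases}2\|(Q'-Q'')a''\|&\text{if }\kappa'=\kappa'',\\ 2|\kappa'/\kappa''-1|\,\|a''\|&\text{if }Q'=Q''.\end{cases}\tag{11}$$
Let $\widehat u$, $u_0$ and $u$ be the unit vectors along $\widehat a$, $a_0$ and $a$. From (10), (11) and $\|U\|=O_p(\sqrt n)$, uniformly in $\kappa$,
$$\|u_0-u\|=o_p(1),\qquad\|U^T(\widehat u-u_0)\|=o_p(1)\,(1+\|U^Tu_0\|).\tag{12}$$

*Step 3: the gradients.* Up to a factor common to all $j$ and $l$, $\partial_j\widehat f(X_l)$ equals
$$\sum_i\widehat u_i(X_{ij}-X_{lj})K_{li}=\rho\,\widehat u^T\mathbf x_j+\sum_i\Gamma_{li}\widehat u_iX_{ij}-X_{lj}(\Gamma\widehat u)_l.$$
The root mean square over $l$ of the last two terms together is at most
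$$2n^{-1/2}\|\Gamma\|\max_{i,j}|X_{ij}|=O_p\big(\sqrt{n(\log n)(\log p)/p}\big)=o_p(1).$$
So the method ranks the predictors by $|\widehat u^T\mathbf x_j|+o_p(1)$, with the error uniform in $j$.

*Step 4: the unimportant predictors.* Replacing $Z$ by $ZO$, for a fixed orthogonal $O$, preserves the law of the data. By (A4), it leaves $\lambda$ and $\widehat u$ unchanged. Hence $Z^T\widehat u$ has a uniformly distributed direction, and its squared norm is $p\{1+o_p(1)\}$. Up to a common factor $1+o_p(1)$, it is thus distributed as a standard normal vector in $\mathbb R^{p-s}$.

For fixed $c>0$, the number of entries of such a vector exceeding $ct_n$ in absolute value is binomial with mean $\gamma_n(p/\gamma_n)^{1-c^2+o(1)}$. Note that $\gamma_n-s+1\ge\gamma_n/s$. By the Markov and Chebyshev inequalities, the $\gamma_n$th and $(\gamma_n-s+1)$th largest values of $|\widehat u^T\mathbf x_j|$, $j\notin\mathcal M$, are both $t_n\{1+o_p(1)\}$.

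*Step 5: fluctuations of the important predictors.* Let $\mathcal F$ be generated by the outcomes, $Z$ and the auxiliary randomness. Given $\mathcal F$, the rows $U_i$ are independent, with densities proportional to
$$\exp\{-\|x\|^2/2+\Delta_i\eta(x)-T_ie^{\eta(x)}\}.\tag{13}$$
The negative log density has Hessian at least $I$. Therefore $\operatorname{Var}\chi(U_i)\le\mathrm E\|\nabla\chi(U_i)\|^2$ conditionally, for smooth $\chi$ (Brascamp & Lieb, 1976).

Fix $j\in\mathcal M$ and write $\mathbf x_j=m+\xi$, where $m=\mathrm E(\mathbf x_j\mid\mathcal F)$. The variance inequality bounds the conditional second and fourth moments of $\xi_i$ by 1 and 5. So $\mathrm E\{(v^T\xi)^4\mid\mathcal F\}\le5\|v\|^4$ for every $\mathcal F$-measurable $v$.

The curve $y\mapsto u_0(e^y)$ is $\mathcal F$-measurable. By (11), it has speed at most 2 when $Q_0$ has eigenvalues in $[1/2,2]$. By (A4), $\log\kappa$ lies in a deterministic interval $[y_1,y_2]$ of length $2\alpha\log n$. For $G(y)=u_0(e^y)^T\xi$,
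$$\sup_{[y_1,y_2]}G^4\le G(y_1)^4+4\int_{y_1}^{y_2}|G|^3|G'|.$$
By Hölder's inequality, the right side has conditional mean $O(\log n)$. Since $t_n^2\ge2\delta\log n$, we obtain $u_0^T\xi=o_p(t_n)$, also at a data-dependent $\kappa$.

*Step 6: means of the important predictors.* Integration by parts in (13) gives $m_i=b_n\{\Delta_i-T_i\mathrm E(e^{\eta(U_i)}\mid\mathcal F)\}$. For a generic subject, $\mathrm E\{T^2(e^\eta-1)^2\}\le2\mathrm E(1-e^{-\eta})^2\to0$. Hence $\sum_i(m_i/b_n-\Delta_i+T_i)^2=o_p(n)$.

Also $\ell_i=\Delta_i-\widehat\Lambda(T_i)$, where $\widehat\Lambda$ is the Nelson–Aalen estimator. If $t_0<\infty$ and $P(C\ge t_0)>0$, then $\sup_{t\le t_0}|\widehat\Lambda(t)-t|=o_p(1)$. Indeed, the marginal cumulative hazard tends to $t$ uniformly on $[0,t_0]$, and the estimation martingale has predictable variation $O_p(1/n)$ there (Fleming & Harrington, 1991).

Such a $t_0$ can be chosen so that the limiting fraction of subjects with $T_i>t_0$ is arbitrarily small. These subjects are controlled by the Cauchy–Schwarz inequality, because $n^{-1}\sum_iT_i^4=O_p(1)$ and $\widehat\Lambda(T_i)\le1+\log(n/Y_i)$. Thus $\|m-b_n\ell\|=o_p(b_n\sqrt n)=o_p(t_n)$.

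By (3), $W/n\to\pi$ in probability. Combining (12) with Steps 5 and 6,
$$\widehat u^T\mathbf x_j=b_nu^T\ell+o_p(t_n)=t_n\big\{\sqrt{\tau\operatorname{eff}(\kappa)}+o_p(1)\big\},\qquad j\in\mathcal M.$$
Now use Steps 3 and 4. With probability tending to one, if $\tau\operatorname{eff}(\kappa)\ge1+\epsilon$, at most $\gamma_n-s$ unimportant predictors outrank the weakest important one. If $\tau\operatorname{eff}(\kappa)\le1-\epsilon$, at least $\gamma_n$ of them outrank every important one. ∎

### A.6 Proof of Proposition 1

Again take $\Lambda_0(t)=t$. List $\mathcal M$ in random order and condition on all its elements except the first. Let $P_j$ be the law of the data when the first element is $j$, and $P_0$ the law when that effect is absent. One subject contributes
$$\Delta b_nx_j-Te^{\eta}(1-e^{-b_nx_j})$$
to $\log(dP_j/dP_0)$.

Under $P_j$, $\mathrm E(Te^\eta\mid X)=\mathrm E(\Delta\mid X)$ and $\mathrm E\{(Te^\eta)^2\mid X\}\le2$. The contribution therefore has mean $\{\pi+o(1)\}b_n^2/2$ and variance $O(b_n^2)$. So $\log(dP_j/dP_0)=\{\tau+o_p(1)\}\log(p/\gamma_n)$ under $P_j$.

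Fix $\tau'\in(\tau,1)$. For any selected set $\widehat S$ of size at most $\gamma_n$,
$$P_j(j\in\widehat S)\le(p/\gamma_n)^{\tau'}P_0(j\in\widehat S)+o(1),$$
where the last term does not depend on the indices. Averaging over the $p-s+1$ possible values of $j$ gives at most $(p/\gamma_n)^{\tau'}\gamma_n/(p-s+1)+o(1)\to0$. A union bound over the $s$ elements completes the proof. ∎
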